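# QQ Plots, Limit Sets and Data from a Stationary Heavy Tailed Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data whose tail is regularly varying with index $-\alpha$, the logarithmic QQ plot of the $k$ largest of $n$ observations converges, as a random closed set, to a ray of slope $1/\alpha$. We ask which non-random sets can be the limit in probability when the data are only strictly stationary. Let $k\to\infty$ and $k/n\to0$, with $k$ regularly varying in $n$ with index $\theta$. If $0<\theta<1$, the possible limits are exactly the rays from the origin with slope in $[0,1/\alpha]$. Thus dependence can make the limiting tail look lighter, but it can neither make it look heavier nor bend the plot. If $\theta=0$, a limit is either such a ray or a set of height at most $(\log 2)/\alpha$, and every continuous nondecreasing curve from the origin within this height occurs. For $k=\lceil n/\log n\rceil$, curved limits of every finite positive height occur.

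## 1. Introduction

Heavy tailed data often arrive as a time series whose dependence structure is unknown. It is common to ignore the dependence, draw a QQ plot of the largest observations, and read off a tail index if the plot is straight. Let $X_1,\dots,X_n$ be positive, with common distribution $F$ and order statistics $X_{(1)}\ge\dots\ge X_{(n)}$. For $k=k_n\to\infty$ with $k/n\to0$, the plot is the random closed set

$$\mathcal S_n:=\Big\{\Big(\log\frac kj,\ \log\frac{X_{(j)}}{X_{(k)}}\Big):1\le j\le k\Big\}.\tag{1.1}$$

Write $\mathcal R_m:=\{(x,mx):x\ge0\}$. Das and Resnick (2008, proof of Proposition 4.1) showed that $\mathcal S_n\xrightarrow{P}\mathcal R_{1/\alpha}$ in the Fell topology when the data are iid and $\bar F=1-F$ is regularly varying with index $-\alpha<0$. Kratz and Resnick (1996) studied the least squares slope, and Das and Ghosh (2013) found the fluctuations of the plot. For iid data there are also converses, which recover the tail from the limit of the Hill estimator (Mason, 1982) or of the mean excess plot (Ghosh and Resnick, 2011).

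Work on dependent data starts from a mixing condition or a model, and shows that tail estimators still converge to their iid limits. See Hsing (1991), Resnick and Stărică (1998), Kulik and Soulier (2020) and, for long memory, Scheffel, Oesting and Stupfler (2026). This leaves open what a convergent plot means when no such condition is available. One might expect it to mean nothing, since normalized sums of ergodic sequences can have arbitrary limit laws (Thouvenot and Weiss, 2012).

We assume only strict stationarity and ask which non-random closed sets can be the limit in probability of $\mathcal S_n$. Fix $F$ with a regularly varying tail of index $-\alpha$, and let $k_n$ be regularly varying with index $\theta$.

- If $0<\theta<1$, the possible limits are exactly the rays $\mathcal R_m$ with $0\le m\le1/\alpha$ (Corollary 5.2).
- If $\theta=0$, a limit is one of these rays or has height at most $(\log2)/\alpha$. All these rays occur, and so do all continuous nondecreasing curves from the origin within this height (Proposition 6.1).
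- For $k_n=\lceil n/\log n\rceil$, where $\theta=1$, both descriptions fail (Example 6.1). We do not classify the limits when $\theta=1$.

In particular, for regularly varying $k_n$, convergence to $\mathcal R_m$ with $m>0$ implies $\mathbb EX_1^p=\infty$ for every $p>1/m$, whatever the dependence. The nearest earlier result we know is the elementary upper bound on the growth of maxima, which also needs no mixing; Zeevi and Glynn (2004) study when it is attained. That bound does not directly control a slope, because (1.1) discards the level $X_{(k)}$.

Section 2 collects preliminary results. Section 3 bounds the slope by comparing thresholds at many sample sizes. Section 4 obtains straightness by comparing the plot of a sample with the plots of its pieces. Section 5 constructs a mixing sequence for each admissible slope, and Section 6 treats $\theta=0$ and $\theta=1$.

## 2. Preliminaries

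Throughout, $\{X_i,\,i\in\mathbb Z\}$ is strictly stationary and positive, $Y_i:=\log X_i$, and the integers $1\le k_n\le n$ satisfy $k_n\to\infty$ and $k_n/n\to0$. Limit sets are non-random.

A *block* is a finite set of consecutive integers. For a block $B$ of size $n$, let $Y_{(j)}(B)$ be the $j$th largest of $\{Y_i,\,i\in B\}$. Call $U(B):=Y_{(k_n)}(B)$ its *threshold*, and let $\mathcal S(B)$ be its plot. We omit $B$ when $B=\{1,\dots,n\}$.

### 2.1. Plots and monotone functions

Closed sets $A_n\subset\mathbb R^2$ converge to $A$ in the Fell topology if every point of $A$ is a limit of points of $A_n$, and every subsequential limit of points of $A_n$ lies in $A$. This topology is metrizable. For $x,y\ge0$ put

$$g_n(x):=Y_{(\lceil k_ne^{-x}\rceil)}-Y_{(k_n)},\qquad f_n(y):=\frac1{k_n}\#\{1\le i\le n:Y_i>Y_{(k_n)}+y\}.$$

With a limit set $S$ we associate the right continuous monotone functions

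$$g(x):=\inf\{y:(x',y)\in S\text{ for some }x'>x\},\qquad f(y):=\sup\{e^{-x}:x\ge0,\ g(x)>y\},$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=0$. The *height* of $S$ is $b:=g(\infty)$.

**Lemma 2.1.** *Consider a deterministic sequence of plots with $k\to\infty$.*

*(a) If the plots converge to $S$, then $g_n\to g$ and $f_n\to f$ at all positive continuity points.*

*(b) If $g_n\to\psi$ on a dense subset of $(0,\infty)$, where $\psi$ is finite and continuous and $\psi(0)=0$, then the plots converge to the graph of $\psi$.*

*Both statements also hold for convergence in probability.*

*Proof.* (a) Let $\tilde g$ be a right continuous, $[0,\infty]$-valued subsequential limit of $g_n$, given by Helly's theorem. At each continuity point $x'>0$ where $\tilde g$ is finite, $(x',\tilde g(x'))\in S$. Hence $g\le\tilde g$. By monotonicity, every $(x',y)\in S$ with $x'>x$ has $y\ge\tilde g(x)$, so $g\ge\tilde g$. The claim for $f_n$ follows by inversion, since $g_n(x)>y$ if and only if $f_n(y)\ge e^{-x}$.

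(b) By monotonicity the convergence is locally uniform. The plot consists of the points $(x,g_n(x))$ with $x=\log(k/j)$, and these abscissae become dense in $[0,\infty)$.

The versions in probability follow by passing to almost surely convergent subsequences. ∎

Note that $S$ lies in no vertical strip if and only if $g$ is finite, which holds if and only if $f(\infty)=0$. Also, $f(y)>0$ exactly when $y<b$. If $b=0$ then $S=\mathcal R_0$, and if $f(y)=e^{-y/m}$ for all $y>0$ then $S=\mathcal R_m$.

### 2.2. Regular variation

We write $\bar F\in RV_{-\alpha}$ if $\bar F(tx)/\bar F(t)\to x^{-\alpha}$ as $t\to\infty$, for all $x>0$. We write $k\in RV_\theta$ if $k_{\lfloor nt\rfloor}/k_n\to t^\theta$ for all $t>0$. These limits are locally uniform. We use two published results, stated in the forms we need.

**Lemma 2.2** (Feller, 1971, Section VIII.8, Lemma 3). *Let $f$ be positive and monotone on $(0,\infty)$, and let $\lambda_{n+1}/\lambda_n\to1$ and $a_n\to\infty$. Suppose $\lambda_nf(y+a_n)$ converges on a dense subset of $\mathbb R$, to a limit which is finite and positive in some interval. Then for some real $\gamma$ and all $a$, $f(y+a)/f(y)\to e^{-\gamma a}$ as $y\to\infty$.*

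**Lemma 2.3** (Lau and Rao, 1982). *Let $f$ be positive, bounded and right continuous on $(0,\infty)$. Suppose $f(y)=c\,[f(y+a')+f(y+a'')]$ for all $y>0$, where $c,a',a''>0$. Then $f(y)=e^{-\gamma y}h(y)$, where $c\,(e^{-\gamma a'}+e^{-\gamma a''})=1$ and $h$ has periods $a'$ and $a''$.*

The next lemma reduces all our constructions to Pareto marginals.

**Lemma 2.4.** *Suppose $\{Y_i\}$ is ergodic with $P[Y_1>y]=e^{-\alpha y}$ for $y\ge0$, and $g_n(x)\xrightarrow{P}\psi(x)$ for all $x>0$, with $\psi$ as in Lemma 2.1(b). If $F(0)=0$ and $\bar F\in RV_{-\alpha}$, then the sequence $F^\leftarrow(1-e^{-\alpha Y_i})$ has marginal $F$, and its plots converge in probability to the graph of $\psi$.*

*Proof.* The nondecreasing function $\varphi(y):=\log F^\leftarrow(1-e^{-\alpha y})$ satisfies $\varphi(y+a)-\varphi(y)\to a$ as $y\to\infty$, locally uniformly in $a$. The ergodic theorem gives $Y_{(k_n)}\to\infty$ almost surely. So applying $\varphi$ changes $g_n(x)$ by $o_P(1)$. ∎

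### 2.3. A Markov chain with long sojourns

The following chain is that of Doukhan, Massart and Rio (1994), on a uniform scale. Let $q:(0,1)\to(0,1]$ be measurable, and put $\bar q:=\int_0^1q$. From state $v$, the chain $\{\xi_i\}$ stays at $v$ with probability $1-q(v)$. Otherwise it makes a fresh draw from the density $q/\bar q$. The uniform law is invariant, and we take the chain to be stationary. By the renewal theorem, the number of draws up to time $n$ is almost surely asymptotic to $n\bar q$.

**Lemma 2.5.** *(a) The expected number of sojourns in a Borel set $A$ during times $1,\dots,n$ is at most $|A|+n\int_Aq$.*

*(b) The chain is $\beta$-mixing. If $q(v)=v^{1/r}$ with $r>0$, its coefficients satisfy $\beta(j)=O(j^{-r})$.*

*Proof.* (a) At each step, a fresh draw is made and falls in $A$ with probability $\int_Aq$.

(b) Take independent uniform variables $\eta_i$ and independent draws $\zeta_i$, and move to $\zeta_i$ at time $i$ if $\eta_i\le q(\xi_{i-1})$. Run two copies from independent uniform starting points, using the same $\eta_i$ and $\zeta_i$. Let $\eta:=\min_{i\le j}\eta_i$. The copies merge at the time of this minimum unless $q<\eta$ at one of the starting points or at one of $\zeta_1,\dots,\zeta_j$. Hence

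$$\beta(j)\le\mathbb E\big[(2+j\eta/\bar q)\,|\{v:q(v)<\eta\}|\big].$$

Each moment of $j\eta$ is bounded in $j$, which gives both claims. ∎

## 3. QQ plots from a stationary sequence: A bound on the slope

The idea is that a quantile seen in one sample is unlikely to be lost in a longer one. A steep plot therefore forces the threshold to grow quickly, and a moment condition limits this growth. The longer sample must extend the shorter one in both directions, so we use the centered blocks

$$B_n:=\{1,\dots,n\}-\lfloor n/2\rfloor .$$

**Lemma 3.1.** *For positive integers $r\le n\le n'$ and $r'\le n'$,*

$$P\big[Y_{(r')}(B_{n'})<Y_{(r)}(B_n)\big]\le3\,\frac{r'/n'}{r/n}.$$

*Proof.* Let $M:=\lfloor(n'-n)/(2n)\rfloor$, so that $M+1\ge n'/(3n)$. The block $B_{n'}$ contains the disjoint blocks $B_n+in$ for $|i|\le M$. The sequence $V_i:=Y_{(r)}(B_n+in)$ is stationary.

Call $i$ *high* if fewer than $r'/r$ of the indices $i'$ with $|i'-i|\le M$ have $V_{i'}\ge V_i$. On the event in the lemma, fewer than $r'$ observations in $B_{n'}$ are at least $V_0$, so $0$ is high.

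Fewer than $r'/r$ of the indices $0,\dots,M$ are high. To see this, apply the definition to the high index among them with the smallest $V_i$. Taking expectations gives $(M+1)P[0\text{ is high}]\le r'/r$. ∎

**Lemma 3.2.** *Suppose $\mathbb EX_1^p<\infty$ for some $p>0$. Let $n_1<n_2<\cdots$, put $\pi_j:=k_{n_j}/n_j$ and $U_j:=U(B_{n_j})$, and suppose $\pi_j/\pi_{j+1}\to\lambda\in(1,\infty)$. Then for every $T>0$,*

$$\liminf_{j\to\infty}\mathbb E\big[(U_{j+1}-U_j)^+\wedge T\big]\le\frac{\log\lambda}{p}+\frac{3T}{\lambda-1}.$$

*Proof.* By Lemma 3.1, $P[U_l<U_j]\le3\pi_l/\pi_j$ for $l>j$. This bound is summable in $l$. So the nondecreasing sequence $\underline U_j:=\inf_{l\ge j}U_l$ is almost surely finite, and the events $G_j:=[\underline U_{j+1}=U_{j+1}]$ satisfy

$$\limsup_{j\to\infty}P(G_j^c)\le\frac3{\lambda-1}.\tag{3.1}$$

Put $\Delta_j:=1_{G_j}\,[(U_{j+1}-U_j)^+\wedge T]$. Since $\underline U_j\le U_j$, we have $\Delta_j\le\underline U_{j+1}-\underline U_j$, and therefore

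$$\sum_{j<J}\Delta_j\le U_J-\underline U_1 .$$

Markov's inequality gives $P[U_J>y]\le P[Y_1>y]/\pi_J\le e^{-py}\,\mathbb EX_1^p/\pi_J$. As $\log(1/\pi_J)\sim J\log\lambda$, the Borel–Cantelli lemma yields $\limsup U_J/J\le p^{-1}\log\lambda$ almost surely. The averages $J^{-1}\sum_{j<J}\Delta_j$ are bounded by $T$, so by Fatou's lemma

$$\limsup_{J\to\infty}\frac1J\sum_{j<J}\mathbb E\Delta_j\le\frac{\log\lambda}p .$$

Combining this with (3.1) proves the lemma. ∎

**Proposition 3.3.** *Suppose $\mathbb EX_1^p<\infty$ for some $p>0$, and $\liminf k_{n+1}/k_n\ge1$. Then for all $x,T>0$ and $\lambda>1$,*

$$\liminf_{n\to\infty}\mathbb E[g_n(x)\wedge T]\le\frac{\log\lambda}p+\frac{6Te^x}{\lambda-1}.\tag{3.2}$$

*If in addition $\mathcal S_n\xrightarrow{P}S$, then $g$ is finite and $\limsup_{x\to\infty}g(x)/x\le1/p$.*

**Remark 3.1.** The condition on $k_n$ holds for all nondecreasing sequences and all regularly varying ones. Inequality (3.2) also applies to random slopes. If $g_n(x)\Rightarrow\mu x$ for every $x$, with $\mu$ random, take $T=Lx$ and $\lambda=1+xe^x$. Letting $x\to\infty$ and then $L\to\infty$ gives $\mathbb E\mu\le1/p$.

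*Proof.* Let $n_j$ be the first $n$ with $k_n/n\le\lambda^{-j}$. The condition on $k_n$ gives $\pi_j\sim\lambda^{-j}$, so $n_j$ is eventually strictly increasing. Put $V_j:=Y_{(\lceil k_{n_j}e^{-x}\rceil)}(B_{n_j})$. Then $V_j-U_j$ has the law of $g_{n_j}(x)$. By Lemma 3.1,

$$\limsup_{j\to\infty}P[U_{j+1}<V_j]\le3e^x/\lambda .$$

Now (3.2) follows from Lemma 3.2.

If $\mathcal S_n\xrightarrow{P}S$, take $\lambda=1+xe^x$ at a continuity point $x>6$ of $g$. We get

$$g(x)\wedge T\le p^{-1}\log(1+xe^x)+6T/x\qquad\text{for all }T>0.$$

Large $T$ shows that $g(x)<\infty$. It follows that $(1-6/x)\,g(x)\le p^{-1}\log(1+xe^x)$. ∎

## 4. QQ plots: Convergence forces a straight line

The main result of this section needs no assumption on $F$.

**Proposition 4.1.** *Let $k\in RV_\theta$ with $0<\theta<1$. If $\mathcal S_n\xrightarrow{P}S$ and $S$ lies in no vertical strip, then $S=\mathcal R_m$ for some $0\le m<\infty$.*

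### 4.1. The plots of the pieces of a sample

In this subsection $k\in RV_\theta$ with $0\le\theta<1$, $\mathcal S_n\xrightarrow{P}S$ and $f(\infty)=0$.

Let $\mathcal D$ be the class of intervals $(s,t]\subset(0,1]$ with rational endpoints. A *split* is a decomposition $I=I'\cup I''$ of a member of $\mathcal D$ into two disjoint members. Write $nI:=\{i\in\mathbb Z:i/n\in I\}$.

**Definition 4.1.** A *configuration* assigns to each $I\in\mathcal D$ a number $u_I\in[-\infty,\infty)$ and a nonincreasing, right continuous function $N_I:\mathbb R\to[0,\infty]$. We require that $u_{(0,1]}=0$, that $N_I=N_{I'}+N_{I''}$ for every split, and that

$$N_I(y)=|I|^\theta f(y-u_I)\quad(y>u_I),\qquad N_I(y)\ge|I|^\theta\quad(y<u_I).\tag{4.1}$$

Thus $N_I\equiv0$ exactly when $u_I=-\infty$.

**Lemma 4.2.** *Every sequence of sample sizes has a subsequence along which, almost surely, $\mathcal S(nI)\to S$ for all $I\in\mathcal D$. If this convergence holds along some sequence for a fixed sample path, then along a further subsequence $U(nI)-U(n(0,1])\to u_I$ for all $I$, where the $u_I$ belong to a configuration.*

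*Proof.* By stationarity, $\mathcal S(nI)\xrightarrow{P}S$ for each $I$. Since $\mathcal D$ is countable, the first claim follows.

For the second, pass to a subsequence along which the threshold differences converge in $[-\infty,\infty]$, and the functions

$$y\mapsto k_n^{-1}\#\{i\in nI:Y_i>U(n(0,1])+y\}$$

converge at continuity points to right continuous limits $N_I$. These functions are additive in $I$, so their limits are too. Since $k_{\#nI}/k_n\to|I|^\theta$, Lemma 2.1(a) and the definition of the threshold give (4.1). Finally, $N_I(y)\le f(y)\to0$ as $y\to\infty$, which excludes $u_I=\infty$. ∎

Suppose $0<b<\infty$. Then $N_I(y)>0$ exactly when $y<u_I+b$. So every split satisfies $u_I=u_{I'}\vee u_{I''}$. If $u_I=u_{I'}$ is finite, then

$$N_{I''}(y)=\big(|I|^\theta-|I'|^\theta\big)f(y-u_I),\qquad y>u_I.\tag{4.2}$$

### 4.2. Proof of Proposition 4.1

We may assume $b>0$. Fix a configuration.

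Suppose first that $b<\infty$, and apply (4.2) to the two halves of $(0,1]$. The right side is positive for $0<y<b$, so both halves have $u=0$. Additivity then gives $1=2^{1-\theta}$, which is false. Hence $b=\infty$, and $f>0$ everywhere.

We now differentiate in time. For $I=(s_0,t_0]\in\mathcal D$ and rational $y>u_I$, the function $s\mapsto N_{(s_0,s]}(y)$ is finite and nondecreasing on the rationals in $I$. Extend it monotonically to $I$. There are countably many such functions. By Lebesgue's theorem we can fix an irrational $t\in(0,1)$ at which all those with $t\in I$ are differentiable.

Let $J_n$ be the interval of the form $((i-1)/n,i/n]$ that contains $t$. Differentiability for $I=(0,1]$ gives $N_{J_n}(1)=O(1/n)$. On the other hand, if $u_{J_n}\ge-K$ for some $K>0$, then $N_{J_n}(1)\ge n^{-\theta}f(1+K)$. Since $\theta<1$, we conclude that $u_{J_n}\to-\infty$.

Every rational $y$ therefore exceeds $u_I$ for some $I$ containing $t$. So there is a finite $\rho(y)\ge0$ such that

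$$N_J(y)=\rho(y)|J|+o(1/n),\qquad\text{uniformly over }J\in\mathcal D,\ J\subset J_n.\tag{4.3}$$

The function $\rho$ is nonincreasing on the rationals. There are two cases.

*Case 1: $\rho(y_0)>0$ for some rational $y_0$.* Then $u_{J_n}$ is finite for large $n$, and by (4.1) and (4.3),

$$n^{1-\theta}f(y-u_{J_n})\to\rho(y)$$

for all rational $y$. Lemma 2.2 shows that $f(y+a)/f(y)\to e^{-\gamma a}$ as $y\to\infty$, for some $\gamma$ and all $a$.

Let $J'$ and $J''$ be the halves of $J=J_n$. By (4.3), $N_{J'}(y_0)/N_J(y_0)\to1/2$. If $u_{J'}\ge u_J$, then (4.1) makes this ratio at least $2^{-\theta}$, which exceeds $1/2$. The same applies to $J''$. So for large $n$ the numbers $a':=u_J-u_{J'}$ and $a'':=u_J-u_{J''}$ are positive and finite. Additivity gives

$$f(y)=2^{-\theta}\,[f(y+a')+f(y+a'')],\qquad y>0.$$

By Lemma 2.3, $f(y+a)/f(y)$ is periodic in $y$. It also converges as $y\to\infty$, so it is constant. Hence $f(y)=Ce^{-\gamma y}$, with $C\le1$ and $\gamma>0$.

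The function $N_J=N_{J'}+N_{J''}$ is continuous at $u_J$. By (4.1), its left limit there is at least $|J|^\theta$ and its right limit is $C|J|^\theta$. So $C=1$, and $S=\mathcal R_{1/\gamma}$.

*Case 2: $\rho\equiv0$.* Since $N_{(0,1]}(1)=f(1)$, for large $n$ one of the two components $I_n$ of $(0,1]\setminus J_n$ has $N_{I_n}(1)\ge f(1)/3$. Let $I_n^+:=I_n\cup J_n$. The lengths $|I_n|$ are bounded away from zero.

The sequences $u_{I_n}$ and $u_{I_n^+}$ are bounded. Indeed, since $f(\infty)=0$, the lower bound on $N_{I_n}(1)$ bounds them below, and the inequality $N_I\le f$ on $(0,\infty)$ bounds them above. Put

$$\delta_n:=u_{I_n}-u_{I_n^+},\qquad 1+\eta_n:=\big(|I_n^+|/|I_n|\big)^\theta .$$

Since $\theta>0$, $\eta_n$ is of exact order $1/n$. By additivity, (4.3) and the monotonicity of $N_{J_n}$,

$$(1+\eta_n)f(y+\delta_n)=f(y)+|I_n|^{-\theta}N_{J_n}(y+u_{I_n})=f(y)+o(\eta_n),\tag{4.4}$$

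uniformly in $y>\max(0,-\delta_n)$. If $\delta_n\le0$ infinitely often, then (4.4) at a fixed large $y$ contradicts $f(y)>0$. So $\delta_n>0$ eventually.

Fix $x,y>0$ and iterate (4.4) $j_n:=\lfloor x/\eta_n\rfloor$ times. The accumulated error is $o(1)$, so

$$f(y+j_n\delta_n)\to e^{-x}f(y).$$

Let $m\in[0,\infty]$ be a limit point of $\delta_n/\eta_n$. Right continuity of $f$ excludes $m=0$, and $f(\infty)=0$ excludes $m=\infty$. Therefore $f(y+mx)=e^{-x}f(y)$ whenever $y+mx$ is a continuity point, and by right continuity for all $x,y>0$. So $f(y)=Ce^{-y/m}$.

Finally, $N_{I_n^+}$ is continuous at $u_{I_n}$, because $\delta_n>0$. Its two summands $N_{I_n}$ and $N_{J_n}$ are nonincreasing, so both are continuous there. As in Case 1 this forces $C=1$, and $S=\mathcal R_m$. ∎

## 5. QQ plots: Every smaller slope is attained

**Proposition 5.1.** *Let $F(0)=0$, $\bar F\in RV_{-\alpha}$ and $k\in RV_\theta$ with $0\le\theta<1$. Let $0\le m\le1/\alpha$, and let $r>0$ satisfy $\theta<1/(1+r)$. Then there is a stationary sequence with marginal $F$ and $\beta(j)=O(j^{-r})$ for which $\mathcal S_n\xrightarrow{P}\mathcal R_m$.*

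*Proof.* For $m=1/\alpha$ take an iid sequence. For $m<1/\alpha$, take the chain of Section 2.3 with $q(v)=v^{1/r}$, and independent iid standard exponential variables $E_i$. Set

$$W_i:=\frac1\alpha\log^+\frac{1-\alpha m}{\xi_i},\qquad Y_i:=W_i+mE_i .$$

For $s\ge0$ we have $\mathbb Ee^{-sW_i}=\alpha(1+ms)/(\alpha+s)$, so $Y_i$ is exponential with rate $\alpha$. This decomposition of the exponential law is the one used by Gaver and Lewis (1980). The mixing rate comes from Lemma 2.5(b).

We claim that, with probability tending to one, $W^*:=\max_{1\le i\le n}W_i$ is attained at least $k_n$ times. Put $v_n:=n^{-r/(1+r)}\log n$. A fresh draw falls in $(0,v_n]$ with probability $v_n^{1+1/r}=n^{-1}(\log n)^{1+1/r}$. So the chain visits this interval by time $n$ with probability tending to one.

By Lemma 2.5(a), the expected number of sojourns in $(0,v_n]$ is $O((\log n)^{1+1/r})$. Each lasts fewer than $k_n$ steps with conditional probability at most

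$$k_nq(v_n)=n^{\theta-1/(1+r)+o(1)}.$$

The probability that such a sojourn begins during the last $k_n$ steps is at most $k_n\int_0^{v_n}q\to0$. So with probability tending to one, each of these sojourns spends at least $k_n$ steps in $\{1,\dots,n\}$. This proves the claim.

On this event, if $m=0$, the $k_n$ largest $Y_i$ are equal. If $m>0$, at least $k_n$ of the $Y_i$ exceed $W^*$. Given $\{W_i\}$ and the set of indices of these exceedances, their excesses over $W^*$ are iid exponential with mean $m$.

By Rényi's representation, the joint law of the differences $Y_{(j)}-Y_{(k_n)}$, $j\le k_n$, in an exponential sample does not depend on the sample size. Thus $g_n(x)\xrightarrow{P}mx$, and Lemma 2.4 completes the proof. ∎

**Corollary 5.2.** *Let $F(0)=0$, $\bar F\in RV_{-\alpha}$ and $k\in RV_\theta$ with $0<\theta<1$. A closed set $S$ is the limit in probability of the plots of some stationary sequence with marginal $F$ if and only if $S=\mathcal R_m$ with $0\le m\le1/\alpha$.*

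*Proof.* Moments of all orders $0<p<\alpha$ are finite. By Proposition 3.3, a limit lies in no vertical strip and has $\limsup g(x)/x\le1/\alpha$. Now apply Propositions 4.1 and 5.1. ∎

**Remark 5.1.** Take $F$ Pareto and $0<m<1/\alpha$ in the construction. The law of the plot is then within $o(1)$, in total variation, of the law of the plot of an iid Pareto sample with index $1/m$. So the least squares slope also converges to $m$, and no test based on $\mathcal S_n$ can asymptotically tell the two apart.

**Remark 5.2.** The exponent in Proposition 5.1 cannot be improved. Suppose $\beta(j)=O(j^{-r})$ and $\theta>1/(1+r)$, and use the standard blocking argument with blocks of length $l=\lceil n^{\theta'}\rceil$, where $1/(1+r)<\theta'<\theta$. Since $(n/l)\beta(l)\to0$, alternate blocks can be coupled with independent ones. For these, the number of exceedances of a level with tail probability $O(k/n)$ has variance $O(lk)=o(k^2)$. So the limit is $\mathcal R_{1/\alpha}$, as for iid data.

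## 6. Curved limits in the boundary cases

### 6.1. Slowly varying $k$

When $\theta=0$, a single cluster of large values can fill the whole plot, and the plot then shows the shape of that cluster. The tail index limits how tall such a shape can be.

**Proposition 6.1.** *Let $F(0)=0$, $\bar F\in RV_{-\alpha}$ and $k\in RV_0$.*

*(a) If $\mathcal S_n\xrightarrow{P}S$ for a stationary sequence with marginal $F$, then either $S=\mathcal R_m$ with $0\le m\le1/\alpha$, or $S$ has height at most $(\log2)/\alpha$.*

*(b) Each of these rays is the limit for some stationary ergodic sequence with marginal $F$. So is the graph of each continuous nondecreasing $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\sup\psi\le(\log2)/\alpha$.*

**Remark 6.1.** The constant $\log2$ has a combinatorial source. If every subinterval of a row of cells has a unique largest label, then $d$ distinct labels suffice for at most $2^d-1$ cells. This is the familiar bound for ordered colourings of a path; see Katchalski, McCuaig and Seager (1995). The exponents of $2$ in consecutive integers attain it.

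*Proof of (a).* Fix $0<p<\alpha$. By Proposition 3.3, $g$ is finite, and if $S$ is a ray its slope is at most $1/\alpha$. Assume $S$ is not a ray, so that $b>0$. Divide $(0,1]$ into equal cells $I_1,\dots,I_M$, and put $c:=g(1)+2$.

*Step 1.* Suppose $L>c$, and suppose that every configuration has at most $R$ cells with $u_{I_i}>-L$. We show that

$$(L-c)\Big(1-\frac{R+2}M\Big)\le\frac{\log(3M)}p.\tag{6.1}$$

Let $D:=\{1,\dots,Mn\}$, and let $D_1,\dots,D_M$ be its consecutive blocks of size $n$. With probability tending to one, at most $R$ indices $i$ have $U(D_i)>U(D)-L+1$. Otherwise Lemma 4.2 would produce a configuration contradicting our supposition.

Let $C_i$ be the image of $B_{3Mn}$ under the shift taking $B_n$ to $D_i$. Then $C_i\supset D$. For large $n$ we have $\lceil k_{3Mn}/e\rceil\le k_{Mn}$, so the $\lceil k_{3Mn}/e\rceil$th largest value in $C_i$ is at least $U(D)$. By Lemma 2.1(a), $U(C_i)\ge U(D)-g(1)-1$ with probability tending to one.

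Each difference $U(C_i)-U(D_i)$ has the law of $U(B_{3Mn})-U(B_n)$. Averaging over $i$ gives

$$\limsup_{n\to\infty}P\big[U(B_{3Mn})-U(B_n)<L-c\big]\le R/M.$$

Lemma 3.2, with $n_j=(3M)^j$, $\lambda=3M$ and $T=L-c$, now yields (6.1).

*Step 2: $b<\infty$.* The right side of (4.2) vanishes. So in each split, one part has threshold $u_I$ and the other has threshold at most $u_I-b$.

We claim that an interval $I$ made of cells, with $u_I\le z$, contains at most $2^d-1$ cells with threshold above $z-db$. This is clear for $d=0$. For the induction step we may assume $u_I$ is finite. Choose a cell with threshold $u_I$. The parts of $I$ to its left and right have thresholds at most $z-b$, so each contains at most $2^{d-1}-1$ such cells. This proves the claim.

Apply (6.1) with $L=db$, $R=2^d$ and $M=d\,2^d$. Letting $d\to\infty$ gives $b\le(\log2)/p$. Now let $p\uparrow\alpha$.

*Step 3: $b=\infty$ is impossible.* We show that the number of cells with finite threshold is bounded by a constant $R$ depending only on $f$. Then (6.1) fails for $M=2R+4$ and large $L$.

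If no configuration has a split with both thresholds finite, take $R=1$. Otherwise consider any such split. For large $y$,

$$f(y-u_I)=f(y-u_{I'})+f(y-u_{I''}).$$

Since $f>0$, both $a':=u_I-u_{I'}$ and $a'':=u_I-u_{I''}$ are positive. Hence $f(y)=f(y+a')+f(y+a'')$ for all $y>0$. By Lemma 2.3, $f(y)=e^{-\gamma y}h(y)$, where $h$ has periods $a'$ and $a''$, and $e^{-\gamma a'}+e^{-\gamma a''}=1$. The number $\gamma=-\lim y^{-1}\log f(y)>0$ does not depend on the split.

If $h$ were constant, continuity of $N_I$ at $u_I$ would give $h\equiv1$, and $S$ would be a ray. So $h$ is not constant. Being right continuous, it has no positive period smaller than some $\tau>0$.

The weights $w_I:=e^{\gamma u_I}$ are additive over splits. We have just seen this when both thresholds are finite. If one is $-\infty$, the other equals $u_I$ by (4.1). Moreover, when both parts have positive weight, each has weight at most $e^{-\gamma\tau}w_I$.

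Suppose at least $2l+1$ cells have positive weight, where $l\ge1$, and take the lightest of them. On one side of it lie at least $l$ others. Joining the cell to that side gives a split in which one part has at least a fraction $l/(l+1)$ of the weight. So $l/(l+1)\le e^{-\gamma\tau}$, which bounds $l$. ∎

*Proof of (b).* The rays are covered by Proposition 5.1. Let $0<b:=\sup\psi\le(\log2)/\alpha$. By Lemma 2.4, it is enough to construct $\{Y_i\}$ with exponential marginal of rate $\alpha$.

Let $K_\ell:=\max\{k_n:|\log_2n-\ell|\le c_\ell\}$, where $c_\ell\to\infty$ so slowly that $K_\ell\sim k_{2^\ell}$. Then $K_{\ell+1}/K_\ell\to1$ and $\log K_\ell=o(\ell)$. Choose $\epsilon_\ell\downarrow0$ with $\epsilon_1\le1/2$ and $\ell\epsilon_\ell/\log(\ell K_\ell)\to\infty$. Put

$$z_\ell:=b\sum_{1\le j<\ell}(1-\epsilon_j).$$

*The clusters.* Let $\omega$ be a uniformly distributed $2$-adic integer. The *level* of a site $i\in\mathbb Z$ is the exponent of $2$ in $i+\omega$. In every block the highest level is attained exactly once.

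Each site of level $\ell\ge\ell_0$ starts a cluster of level $\ell$, consisting of $K_\ell$ consecutive sites. A given site is covered by a cluster of level $\ell$ with probability at most $K_\ell2^{-\ell-1}$, which is summable. If $\ell$ is the highest level of a cluster covering $i$, set

$$Y_i:=z_\ell+(1-2\epsilon_\ell)\psi(E_i)+\epsilon_\ell bV_i\ \in[z_\ell,z_{\ell+1}].$$

Here the $E_i$ are standard exponential, the $V_i$ are uniform on $(0,1)$, and all are independent of each other and of $\omega$.

*The marginal.* For $\ell_0$ large, the values so defined contribute to the law of $Y_i$ a density which, on $[z_\ell,z_{\ell+1}]$, is at most

$$\frac{K_\ell2^{-\ell-1}}{\epsilon_\ell b}\le\frac\alpha2\,2^{-\ell(1-\epsilon_\ell)}\le\frac\alpha2\,e^{-\alpha z_{\ell+1}}.$$

The last step uses $\alpha b\le\log2$. So there is a continuous distribution $H$, with unbounded support, such that giving uncovered sites values with law $H$ makes the marginal exactly exponential with rate $\alpha$.

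At an uncovered site put $Y_i:=H^\leftarrow(1-\xi_i)$, where $\{\xi_i\}$ is an independent chain as in Section 2.3. Let $\ell_n:=\lfloor\log_2n\rfloor$ and $v_n:=1-H(z_{\ell_n})\downarrow0$. Choose $q$ positive and nondecreasing, with $q(v_n)\le1/n$ for all large $n$. By Lemma 2.5(a), the probability that some uncovered site in $\{1,\dots,n\}$ has a value above $z_{\ell_n}$ is at most $2v_n$.

The sequence $\{Y_i\}$ is stationary. It is ergodic because it is a factor of the product of the ergodic rotation $\omega\mapsto\omega+1$ with a mixing system.

*The plot.* Let $\ell^*$ be the highest level of a site in $\{1,\dots,n\}$. Then $\ell^*\ge\ell_n$ and $P[\ell^*\ge\ell]\le n2^{-\ell}$, so $\ell^*-\ell_n$ is tight. Consequently $K_{\ell^*}/k_n\xrightarrow{P}1$ and $P[K_{\ell^*}\ge k_n]\to1$.

With probability tending to one, no cluster of level at least $\ell_n$ covers $0$ or $n+1$. Then exactly one cluster of level $\ell^*$ meets the sample, it lies inside the sample, and no higher cluster meets the sample. So, with probability tending to one, the $k_n$ largest observations come from this cluster.

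These observations are within $2\epsilon_{\ell^*}b$ of $z_{\ell^*}+\psi(E_{(j)})$, where $E_{(j)}$ are the decreasing order statistics of $K_{\ell^*}$ standard exponential variables. Since $E_{(\lceil k_ne^{-x}\rceil)}\xrightarrow{P}x$ for every $x\ge0$, we obtain $g_n(x)\xrightarrow{P}\psi(x)$. ∎

### 6.2. Nearly linear $k$

For $\theta=1$ the slope bound of Proposition 3.3 still holds. The last example shows that neither straightness nor the height bound need hold.

**Example 6.1.** Let $k_n=\lceil n/\log n\rceil$ for $n\ge3$, and fix $a>0$. Take the chain of Section 2.3 with $q(v)=e^{-a/v}$, and put $Y_i:=-\alpha^{-1}\log\xi_i$. We claim that for every $s>0$,

$$\frac1{k_n}\#\{1\le i\le n:\xi_i\le s/\log n\}\xrightarrow{P}(s-a)^+.\tag{6.2}$$

If $s<a$, Lemma 2.5(a) shows that the count is nonzero with probability at most $(s/\log n)(1+n^{1-a/s})\to0$.

Next let $a<s_1<s_2$ and $A_n:=(s_1/\log n,\,s_2/\log n]$. For fixed $c>0$, the time spent in $A_n$ during the first $\lfloor cn\rfloor$ fresh sojourns is a sum of iid terms. Each term has mean $|A_n|/\bar q$, and second moment at most

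$$\frac2{\bar q}\int_{A_n}\frac{dv}{q(v)}\le\frac2{\bar q}\,|A_n|\,n^{a/s_1}.$$

The variance of the sum is therefore $O(k_nn^{a/s_1})=o(k_n^2)$. The number of sojourns up to time $n$ is asymptotic to $n\bar q$, and the initial state is in $A_n$ with vanishing probability. So the time spent in $A_n$ up to time $n$, divided by $k_n$, tends in probability to $s_2-s_1$.

Finally, the expected number of $i\le n$ with $|\xi_i\log n-a|\le\epsilon$ is at most $2\epsilon k_n$. Letting $\epsilon\downarrow0$ proves (6.2).

Inverting (6.2) gives

$$g_n(x)\xrightarrow{P}\frac1\alpha\log\frac{a+1}{a+e^{-x}} .$$

By Lemma 2.4, for every $F$ with $F(0)=0$ and $\bar F\in RV_{-\alpha}$, the graph of this function is the limit for a $\beta$-mixing sequence with marginal $F$. Its height is $\alpha^{-1}\log(1+1/a)$, which takes every value in $(0,\infty)$ as $a$ varies. ∎
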